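# THE PRICE OF ASYMMETRY IN CONCAVE ROUTING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In the Concave Routing (CR) problem, every terminal of an undirected network must be joined to a root by a simple path. An edge that carries a fraction $x$ of the total demand contributes its cost times $\psi(x)$, where $\psi$ is concave. Fiorini, Oriolo, Sanità and Theis (*SIAM J. Discrete Math.*, 2010) proved that trees are optimal when $\psi$ is symmetric or non-decreasing, and deduced that trees are optimal for the VPN problem with concave costs.

We determine what is lost without symmetry. Let $\psi$ be continuous with $\psi(0)=\psi(1)=0$, and let $\kappa=\sup_x \psi(x)/\psi(1-x)$. We show that the worst-case ratio between the best tree and the best routing is exactly $\kappa$, and that no proper minor-closed class of graphs guarantees a better ratio than trees. If also $\psi(1-t)=O(t^\delta)$ for some $\delta>0$, then every constant approximation factor below $\kappa$ is NP-hard to achieve, even when an optimal tree is given. In particular, Pyramidal Routing with slopes in a rational ratio $K>1$ has approximation threshold exactly $K$.

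For $\psi(1)>0$ we determine the loss of trees up to a factor 4. When the cost function is part of the input, the best polynomial-time approximation factor is $\Theta(B)$ unless P = NP, where $B$ is the total demand.

## 1. INTRODUCTION

The symmetric Virtual Private Network (VPN) design problem always has an optimal solution supported on a tree. Goyal, Olver and Shepherd [5] proved this through the Pyramidal Routing (PR) problem of Grandoni, Kaibel, Oriolo and Skutella [6]. In PR, each terminal receives its demand from a root along a simple path, and an edge carrying a fraction $x$ of the total demand is charged in proportion to $\min\{x,1-x\}$.

To handle economies of scale, Fiorini, Oriolo, Sanità and Theis [3] replaced the pyramid by an arbitrary concave function, which gives the Concave Routing (CR) problem. Their main theorem is that trees remain optimal for every symmetric concave function. They also gave a ring with a non-symmetric function on which no tree is optimal.

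The example leaves room for three extensions of their work. Trees might be nearly optimal for all concave functions. A somewhat larger class of graphs might always contain an optimal support. Or an algorithm might find good routings without relying on their structure.

We show that all three fail. For functions that vanish at full load, and under a mild growth condition in the algorithmic case, they fail by exactly the same factor. This factor is what one loses by replacing the function with its largest symmetric minorant and applying [3].

**1.1. Detailed description of the problem.** We are given a connected simple graph $G=(V,E)$, edge costs $c\in\mathbb R_+^E$, demands $b\in\mathbb Z_+^V$, and a root $r$ with $b_r\ge1$. Let $B:=\sum_v b_v$, and call $b_v/B$ the *share* of $v$. The set of *terminals* is $U:=\{v\ne r: b_v>0\}$.

A *routing* consists of a simple $r$–$w$ path $P_w$ for each $w\in U$. The *load* $x_e$ of an edge is the total share of the terminals whose paths use it. The edges of positive load form the *support*. A *tree routing* is a routing whose support is a tree.

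The definition in [3] allows demands to be split. This makes no difference here: by concavity, a split routing can be replaced by an unsplit one, inside its support, that costs no more [3, Lemma 1 and its proof].

*Shapes and arches.* A *shape* is a continuous concave function $\psi:[0,1]\to\mathbb R_+$ with $\psi(0)=0$ that is not identically zero. It is positive on $(0,1)$. The problem CR($\psi$) asks for a routing that minimizes
$$\sum_{e\in E}c_e\,\psi(x_e).$$
In the notation of [3], the cost function is $g(\phi)=\psi(\phi/B)$.

An *arch* is a shape with $\psi(1)=0$. It is *symmetric* if $\psi(x)=\psi(1-x)$ for all $x$. The *skewed pyramids* are the arches
$$p_K(x):=\min\{Kx,\,1-x\},\qquad K>0,$$
so that PR is CR($p_1$).

*Asymmetry and tree gap.* The *asymmetry* of a shape is
$$\kappa(\psi):=\sup_{0<x<1}\frac{\psi(x)}{\psi(1)+\psi(1-x)}\in[1,\infty].$$
An arch has asymmetry 1 exactly when it is symmetric. We have $\kappa(p_K)=\max\{K,1/K\}$, and the arch $\sqrt x-x$ has infinite asymmetry.

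Let OPT and $\mathrm{OPT}_{\rm tree}$ be the minimum costs of a routing and of a tree routing. The *tree gap* $\tau(\psi)$ is the supremum of $\mathrm{OPT}_{\rm tree}/\mathrm{OPT}$ over all instances of CR($\psi$) with $\mathrm{OPT}>0$.

**1.2. Previous work.** The best tree for PR is found by shortest path computations [2, 7]. It is an optimal routing by [5], so PR is solvable in polynomial time.

Fiorini et al. [3] proved that $\tau(\psi)=1$ for symmetric shapes and for non-decreasing shapes. They also gave constant factor approximation algorithms for non-decreasing CR and for the concave VPN problem. The only lower bounds for CR that we know of are their ring [3, Example 14], which shows that the tree gap can exceed 1, and the hardness inherited from non-decreasing special cases such as the Steiner tree problem.

Tree gaps have also been studied in other cost models. Rothvoß and Sanità [10] proved an upper bound of 2 for the concave VPN problem with separate senders and receivers. A logarithmic lower bound for fractionally subadditive costs is discussed in [8].

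Symmetric differences of routing paths, which we use throughout, are central to [5]. The path reversals in our constructions are the rotations of Pósa [9].

**1.3. Our contribution / Paper outline.** Section 2 contains our main result, Theorem 5. For every arch with $\psi(1-t)=O(t^\delta)$, it is NP-hard to distinguish instances where a given optimal tree is an optimal routing from instances where it loses a factor close to $\kappa(\psi)$. This gives the exact approximation threshold of skewed pyramids (Corollary 6). Thus an arbitrarily small skew makes PR NP-hard.

The main idea is that we can force all terminals to use the same expensive edges. Their paths must be simple, so each terminal constrains how the others traverse these edges. These constraints can simulate a directed graph.

When the function is part of the input, we obtain hardness $(2/5-\varepsilon)B$, which is optimal up to a constant factor (Theorem 7).

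In Section 3 we show that $\tau(\psi)=\kappa(\psi)$ for every arch (Theorem 8). The same loss is unavoidable for supports that exclude any fixed minor (Theorem 9). For shapes that are not arches, we determine the tree gap up to a factor 4 (Theorem 10).

The shapes that arise from the concave VPN problem are symmetric. Our lower bounds therefore limit the routing theorem behind [3], and not the VPN problem itself.

## 2. HARDNESS OF APPROXIMATION

**2.1. Preliminaries.** Our upper bounds on the tree gap rest on the following result.

**Theorem 1** (Fiorini et al. [3, Theorem 12]). *If $\sigma$ is a symmetric arch, then $\mathrm{OPT}_{\rm tree}=\mathrm{OPT}$ for every instance of CR($\sigma$).*

**Lemma 2.** *Let $\psi$ be an arch with $\kappa=\kappa(\psi)<\infty$, and let $\sigma(x):=\min\{\psi(x),\psi(1-x)\}$. Then every $\rho$-approximate routing for CR($\sigma$) is $\rho\kappa$-approximate for CR($\psi$). In particular, $\tau(\psi)\le\kappa$.*

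*Proof.* The function $\sigma$ is a symmetric arch, and $\sigma\le\psi\le\kappa\sigma$. This gives the first claim. The second follows from Theorem 1. □

**2.2. From convoys to CR.** We first isolate a combinatorial problem that does not depend on $\psi$.

**Definition.** A *frame* is a connected graph with a root $r$, a terminal set $U$, and two distinguished adjacent terminals $h$ and $z$. The edges other than $hz$ are partitioned into a set $Z$ of *free* edges and a set $L$ of *long* edges, so that:

- $Z$ is a tree containing every terminal except $h$;
- $h$ has degree two, and its second edge $ph$ is long.

A routing in a frame is a *convoy* if all its paths contain the same long edges and $ph$ is one of them.

In a convoy, $P_h$ ends with $ph$ and avoids $hz$. Every other path passes through $h$, and therefore contains $hz$.

**Lemma 3.** *Let $\psi$ be an arch and let $1\le\lambda<\kappa(\psi)$. There is a rational $\xi\in(0,1)$ with the following property. Every frame can be given integer demands and edge costs, with $b_h=\xi B$, cost 1 on $hz$ and cost 0 on $Z$, so that*

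*(i) every convoy costs less than $\psi(\xi)/\lambda$;*

*(ii) every other routing costs at least $\psi(\xi)$.*

*If $\psi(1-t)=O(t^\delta)$ as $t\to0$ for some $\delta>0$, then these integers are polynomially bounded in the size of the frame and can be computed in polynomial time.*

*Proof.* By continuity, we can choose a rational $\xi$ with
$$\eta:=\psi(\xi)/\lambda-\psi(1-\xi)>0.$$
Let $k:=|U|-1$. Take $B$ such that $\xi B$ and $d:=(1-\xi)B/k$ are integers and $d\ge2$. Set $b_r=1$, $b_h=\xi B$, $b_z=d-1$, and $b_w=d$ for the other terminals. Every terminal then has share at least
$$\mu:=\frac{\min\{\xi,1-\xi\}}{2k}.$$
By concavity, $\psi\ge2\mu\,\psi(1/2)$ on $[\mu,1-\mu]$. Give each long edge the cost $M:=Ck$, where $C$ is an integer, depending only on $\psi$ and $\xi$, such that $2M\mu\,\psi(1/2)\ge\psi(\xi)$.

Consider a routing that is not a convoy. If some long edge is used by some but not all terminals, its load lies in $[\mu,1-\mu]$, and this edge alone contributes at least $\psi(\xi)$. Otherwise $ph$ is unused. Then $hz$ is used by $P_h$ and by no other path, so it contributes $\psi(\xi)$. This proves (ii).

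In a convoy, $hz$ has load $1-\xi-1/B$, and each long edge has load $0$ or $1-1/B$. The cost is therefore at most
$$\psi(1-\xi-1/B)+M|L|\,\psi(1-1/B).$$
Once $B$ exceeds a constant independent of the frame, the first term is less than $\psi(1-\xi)+\eta/2$. The second term is less than $\eta/2$ for large $B$, because $\psi(1)=0$. This proves (i). Under the growth condition, we can take $B=O\big(k+(k|L|)^{1/\delta}\big)$. □

The next lemma shows that a convoy is governed by the path to $z$. For $w\in U\setminus\{h,z\}$, let $Z_w$ be the $z$–$w$ path in the tree $Z$. We identify paths with their edge sets.

**Lemma 4.** *In a convoy, the path $P:=P_z$ ends with the vertices $p,h,z$. Moreover, the following hold for each $w\in U\setminus\{h,z\}$.*

*(a) $P_w=P\,\Delta\,Z_w$. In particular, $P\,\Delta\,Z_w$ contains no $r$–$w$ path that avoids $h$.*

*(b) If $w$ lies on $P$, then the subpath of $P$ from $r$ to $w$ contains an edge of $Z_w$.*

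*(c) If $w$ lies on $P$ and $Z_w$ is a two-edge path $z,x,w$, then $P$ enters $w$ from $x$.*

*Proof.* The path $P$ contains $ph$ and $hz$ and ends at $z$, which gives the first claim.

The paths $P$ and $P_w$ contain the same long edges, and both contain $hz$. Hence $P\,\Delta\,P_w$ is a subgraph of the tree $Z$ whose vertices of odd degree are $z$ and $w$. The only such subgraph is $Z_w$. The only $r$–$w$ path contained in $P_w$ is $P_w$ itself, and it visits $h$. This proves (a).

If the subpath in (b) had no edge of $Z_w$, it would be an $r$–$w$ path in $P\,\Delta\,Z_w$ that avoids $h$, contrary to (a).

In (c), this subpath avoids $z$. By (b) it contains $xw$, which must be its last edge. □

**2.3. The approximation threshold.**

**Theorem 5.** *Let $\psi$ be an arch with $\psi(1-t)=O(t^\delta)$ for some $\delta>0$, and let $1\le\lambda<\kappa(\psi)$. Given an instance of CR($\psi$) and a tree routing of minimum cost, it is NP-hard to distinguish*
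$$\mathrm{OPT}=\mathrm{OPT}_{\rm tree}\qquad\text{from}\qquad \mathrm{OPT}<\mathrm{OPT}_{\rm tree}/\lambda .$$
*This holds even for polynomially bounded integer demands and costs. In particular, approximating CR($\psi$) within $\lambda$ is NP-hard.*

By Lemma 2, the second case cannot occur when $\lambda\ge\kappa(\psi)$. The range of $\lambda$ is therefore best possible for every such arch.

*Proof.* Fortune, Hopcroft and Wyllie [4] proved that it is NP-complete to decide whether a digraph has vertex-disjoint directed $s_1$–$t_1$ and $s_2$–$t_2$ paths. Adding the arc $(t_1,s_2)$ shows that the following problem is NP-complete as well: given a digraph $D$, distinct vertices $s,t$ and an arc $a^*$, is there a simple directed $s$–$t$ path through $a^*$? We may assume that $D$ has no loops or isolated vertices, that no arc enters $s$, and that no arc leaves $t$.

*The frame.* Take the vertices of $D$, two vertices $x_a,y_a$ for each arc $a$, and six further vertices $r,z,h,p,u,v$. The terminals are $h,z,u,v$ and all the $y_a$. Besides $hz$, there are the following edges.

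- The free edges form paths that meet only at $z$:
$$z,x_a,y_a\quad(a\ne a^*),\qquad\quad z,x_{a^*},y_{a^*},p,v,\qquad\quad z,s,r,t,u .$$
- The long edges are $ph$, $uv$, and the two edges $ix_a$ and $y_aj$ for each arc $a=(i,j)$.

Thus each arc $a=(i,j)$ has become the undirected path $i,x_a,y_a,j$. The terminals $y_a$ will enforce the directions of the arcs, $u$ will force a visit to $t$, and $v$ will force the use of $a^*$. We claim that the frame has a convoy if and only if $D$ has the required path.

*From a directed path to a convoy.* Let $Q$ be the $s$–$t$ path in the frame that corresponds to a simple directed path through $a^*$. Dots below stand for subpaths of $Q$, traversed in either direction. Set
$$\begin{aligned}
P_z&=r,s,\dots,t,u,v,p,h,z,\\
P_u&=r,t,\dots,s,z,h,p,v,u,\\
P_v&=r,s,\dots,x_{a^*},z,h,p,y_{a^*},\dots,t,u,v.
\end{aligned}$$
Let $P_h$ be $P_z$ without its last edge. If $y_a$ is not on $Q$, let $P_{y_a}$ be $P_z$ followed by $x_a,y_a$. If $y_a$ is on $Q$, let $P_{y_a}$ follow $P_z$ up to $x_a$, step to $z$, and follow $P_z$ backwards to $y_a$.

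All these paths are simple. The long edges of each are $uv$, $ph$ and the long edges of $Q$. Hence they form a convoy.

*From a convoy to a directed path.* Let $P=P_z$ in some convoy.

First, $P$ visits $t$. Otherwise $P\,\Delta\,Z_u$ would contain the path $r,t,u$, contrary to Lemma 4(a).

The neighbours of $t$ are $r$, $u$ and vertices $y_a$. By Lemma 4(c), $P$ cannot move from a vertex of $D$ to any $y_a$. So $P$ moves from $t$ to $u$. Since $u$ and $v$ have degree two, $P$ ends with $t,u,v,p,h,z$.

By Lemma 4(b), the part of $P$ up to $v$ contains one of the edges
$$zx_{a^*},\quad x_{a^*}y_{a^*},\quad y_{a^*}p,\quad pv.$$
Since $p$ and $z$ come after $v$, this edge is $x_{a^*}y_{a^*}$, and it is traversed before $t$. In particular, $P$ does not begin with $rt$. So it begins with $rs$.

Between $s$ and $t$, the path $P$ avoids $r,u,v,p,h,z$. From a vertex $i\neq t$ of $D$ it must therefore move to some $x_a$ with $a=(i,j)$, then to $y_a$, and then to $j$. Hence it traces a simple directed $s$–$t$ path through $a^*$. This proves the claim.

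*The gap.* Choose demands and costs by Lemma 3. The routing along the tree $Z+hz$ costs exactly $\psi(\xi)$. No convoy is a tree routing, because $P_z$ reaches $t$ through $s$, while $P_u=P_z\,\Delta\,Z_u$ contains $rt$. So $Z+hz$ is an optimal tree, and $\mathrm{OPT}_{\rm tree}=\psi(\xi)$.

If $D$ has the required path, then $\mathrm{OPT}<\psi(\xi)/\lambda$. Otherwise $\mathrm{OPT}=\psi(\xi)$. □

**Corollary 6.** *Let $K>0$ be rational with $K\neq1$. Then CR($p_K$) can be approximated within $\max\{K,1/K\}$ in polynomial time, and every smaller constant factor is NP-hard to achieve.*

*Proof.* For $\psi=p_K$, the function $\sigma$ of Lemma 2 is $\min\{1,K\}\,p_1$. An optimal solution to PR, which can be found in polynomial time, therefore achieves the stated factor. The hardness is Theorem 5. □

Theorem 5 also shows that one fixed function, such as $\sqrt x-x$, can rule out every constant approximation factor unless P = NP.

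**2.4. When the function is part of the input.** In the general CR problem of [3], the input includes an oracle for a concave function $g:[0,B]\to\mathbb R_+$ with $g(0)=0$. An edge carrying $\phi$ units of demand contributes $c_eg(\phi)$. The proof of the next theorem is in the appendix.

**Theorem 7.** *The general CR problem can be approximated within $2(B-1)$ in polynomial time. For every $\varepsilon>0$, no polynomial-time algorithm achieves the factor $(2/5-\varepsilon)B$ for all large $B$ unless P = NP, even if $b$ and $c$ are 0-1 vectors.*

## 3. TREE ROUTINGS

For a fixed graph and terminal set there are finitely many routings, and the cost of each is continuous in the shares. Hence Theorem 1 remains true, and $\tau(\psi)$ is unchanged, if we allow real shares and allow the root to have share 0. We do so in Sections 3.1 and 3.3.

**3.1. The tree gap of an arch.**

**Theorem 8.** *For every arch $\psi$ we have $\tau(\psi)=\kappa(\psi)$, and this value is approached on a triangle. In particular, trees are always optimal for an arch if and only if it is symmetric.*

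*Proof.* Lemma 2 gives the upper bound. For the lower bound, fix $x\in(0,1)$ and take a triangle $r,u,v$, where $u$ and $v$ have shares $x$ and $1-x$. Let
$$c_{ru}=1,\qquad c_{rv}=0,\qquad c_{uv}=\max\{1,\psi(x)/\psi(1-x)\}.$$
The paths $r,v,u$ and $r,u,v$ put load 1 on $uv$, so this routing costs $\psi(1-x)$.

The tree routing that avoids $uv$ costs $\psi(x)$. In the other two tree routings, $uv$ has load $x$ or $1-x$, and so contributes at least $\psi(x)$. Thus $\tau(\psi)\ge\psi(x)/\psi(1-x)$. □

**3.2. Beyond trees.** In the triangle, one extra edge removes the loss. One might therefore hope that planar supports, or supports of bounded treewidth, are always nearly optimal. In the worst case they do no better than trees.

**Theorem 9.** *Let $\psi$ be an arch, let $1\le\lambda<\kappa(\psi)$, and let $F$ be any simple graph. There is an instance of CR($\psi$) in which the support of every routing of cost at most $\lambda\,\mathrm{OPT}$ contains $F$ as a minor.*

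*Proof.* Let $F$ have $n$ vertices, and let $m=n^2$. Define a permutation $\pi$ of $\{1,\dots,m\}$ by
$$\pi\big((\alpha-1)n+\beta\big)=(\beta-1)n+\alpha\qquad(1\le\alpha,\beta\le n).$$
We build a frame around the path
$$R=r,\ u_1,v_1,\dots,u_m,v_m,\ x_1,y_1,\dots,x_m,y_m,\ p,h,z .$$
The edges $u_iv_i$ and $x_iy_i$ are free, and the other edges of $R$, apart from $hz$, are long. Add the free edges $zx_i$ and $y_iu_{\pi(i)}$ for all $i$. The tree $Z$ is then the union of the paths $z,x_i,y_i,u_{\pi(i)},v_{\pi(i)}$. The terminals are $h$, $z$ and all the $y_i$ and $v_i$.

*A convoy exists.* Let $P_z=R$, and let $P_h$ be $R$ without its last edge. Let $P_{y_i}$ follow $R$ to $x_i$, step to $z$, and follow $R$ backwards to $y_i$. For $j=\pi(i)$, let $P_{v_j}$ follow $R$ to $u_j$, step to $y_i$, follow $R$ forwards to $z$, step to $x_i$, and follow $R$ backwards to $v_j$. Each of these paths is simple and contains every long edge.

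*Every convoy has $P_z=R$.* Suppose not, and consider the first edge of $P_z$ outside $R$. It is not an edge $x_iz$, because $P_z$ reaches $z$ from $h$. It does not lead from some $y_i$ to $u_{\pi(i)}$, because that vertex has already been visited. It does not lead from $u_{\pi(i)}$ to $y_i$, by Lemma 4(c). There is no other possibility.

By Lemma 4(a), the path to $v_{\pi(i)}$ then contains $y_iu_{\pi(i)}$. So the support of every convoy contains $R$ and all the edges $y_iu_{\pi(i)}$. Divide each of the subpaths $u_1,\dots,v_m$ and $x_1,\dots,y_m$ into $n$ consecutive blocks of $2n$ vertices, and contract the blocks. By the choice of $\pi$, the result contains $K_{n,n}$. This graph has $K_n$, and hence $F$, as a minor.

With the demands and costs of Lemma 3, we have $\lambda\,\mathrm{OPT}<\psi(\xi)$. Thus every routing of cost at most $\lambda\,\mathrm{OPT}$ is a convoy. □

**3.3. A remark on shapes that do not vanish at full load.** Increasing the demand of the root changes no path. So Theorem 1 also covers restrictions to $[0,1]$ of concave functions that are symmetric on a longer interval $[0,1+t]$. Non-decreasing shapes are the case $t=1$. Up to constant factors, these restrictions are the only shapes for which trees are good.

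**Theorem 10.** *Let $\psi$ be a shape with $\psi(1)>0$, and let $\kappa=\kappa(\psi)$. There are $t\in(0,1]$ and a continuous concave function $\sigma$ on $[0,1+t]$, with $\sigma(x)=\sigma(1+t-x)$, such that $\sigma\le\psi\le2\kappa\sigma$ on $[0,1]$. Moreover,*
$$\frac{\kappa+1}{2}\le\tau(\psi)\le2\kappa .$$

Consequently, if trees are always within a factor $C$ of optimal for a shape, then the shape is within a factor $4C-2$ of a function covered by the theorem of Fiorini et al. The proof is in the appendix, with an example showing that the constant 2 in the upper bound cannot be lowered.

Theorems 5 and 9 use that a fully loaded edge is almost free. We do not know whether they extend, even with a factor $\Omega(\kappa)$, to fixed shapes with $\psi(1)>0$.

## APPENDIX

**Proofs for Section 2.4.**

*Proof of Theorem 7.* Every used edge carries between 1 and $B-1$ units. For $i,j$ in this range, concavity and non-negativity give
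$$g(i)\ge g(j)\min\Big\{\frac ij,\frac{B-i}{B-j}\Big\}\ge\frac{g(j)}{B-1}.$$
The support of any routing connects $U\cup\{r\}$. Routing along a 2-approximate Steiner tree for this set is therefore $2(B-1)$-approximate.

For the lower bound we use the following theorem of Bazgan, Santha and Tuza [1]: unless P = NP, the longest path problem has no polynomial-time constant factor approximation in cubic Hamiltonian graphs.

Let $F$ be such a graph, with $n$ vertices. For each vertex $v$ of $F$, create a *gadget*: a path $p_v,h_v,h'_v,q_v$ with three edges of cost 1. For each edge $e$ of $F$, create a vertex $m_e$. Join it by edges of cost 0 to the root, and to $p_v$ and $q_v$ for both ends $v$ of $e$. The root and all $h_v,h'_v$ have demand 1, so $B=2n+1$. Let
$$g(\phi)=\min\{(B-1)\phi,\ B-\phi\},$$
so that $g(\phi)=B-\phi$ for $\phi\ge1$.

Fix a Hamiltonian cycle of $F$. To reach a terminal in the gadget of $v$, go from $r$ to $m_e$, where $e$ is the cycle edge following $v$. Traverse all other gadgets completely, in cyclic order. Finish with $q_v,h'_v,h_v$ or with $p_v,h_v,h'_v$. The three edges of each gadget then carry $B-2$, $B-1$ and $B-2$ units. Hence $\mathrm{OPT}\le5n$.

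Now consider a path of an arbitrary routing. Let $m_{e_1},\dots,m_{e_j}$ be its vertices of the form $m_e$, in order. Between $m_{e_i}$ and $m_{e_{i+1}}$, the path stays in the gadget of a common end $v_i$ of $e_i$ and $e_{i+1}$.

If $v_i\ne v_{i+1}$, these two vertices are the ends of $e_{i+1}$. If $i'\ge i+2$, then $v_i\ne v_{i'}$, since otherwise this vertex would meet four distinct edges. After merging consecutive repetitions, $v_1,\dots,v_{j-1}$ is therefore a simple path in $F$. The routing path visits at most one further gadget.

Let $\ell$ be the largest number of vertices in a path of $F$ obtained in this way from the routing. The total flow on gadget edges is at most $2n\cdot3(\ell+1)$. At least two edges of each gadget are used, since both of its terminals must be reached. So the routing costs at least
$$2nB-6n(\ell+1).$$
If its cost is at most $(2/5-\varepsilon)B\cdot5n$, then $\ell+1\ge5\varepsilon B/6>\varepsilon n$. An algorithm with the stated factor would thus approximate the longest path in $F$ within a constant factor. □

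**Proofs for Section 3.3.**

*Proof of Theorem 10.* Let $\gamma=\psi(1)$, and let $t>0$ be the smallest number with $\psi(t)=\gamma$. Define
$$\sigma(x):=\begin{cases}\psi(x)&0\le x\le t,\\ \min\{\psi(x),\psi(1+t-x)\}&t\le x\le1,\\ \psi(1+t-x)&1\le x\le1+t.\end{cases}$$
This function is continuous and symmetric, is concave on each of the three intervals, and satisfies $\sigma\le\psi$ on $[0,1]$.

If $t<1$, the one-sided derivatives at $t$ satisfy
$$\sigma'_+(t)\le\psi'_+(t)\le\psi'_-(t)=\sigma'_-(t).$$
The point 1 is handled by symmetry, so $\sigma$ is concave. If $t=1$, then $\psi$ is non-decreasing and $\sigma$ is $\psi$ followed by its mirror image, which is again concave.

To prove $\psi\le2\kappa\sigma$, let $x\in[t,1]$ and $x'=1+t-x$. It suffices to show that $\psi(x)\le2\kappa\psi(x')$. Note that $\psi(x')\ge\gamma$, because $x'\in[t,1]$.

If $x\le2t$, concavity gives
$$\psi(x)\le (x/t)\gamma\le2\gamma\le2\kappa\psi(x').$$
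If $x>2t$, then $x'=(1-\theta)(1-x)+\theta$ with $\theta=t/x<1/2$. Hence $\psi(x')\ge(1-\theta)\psi(1-x)+\theta\gamma$. Together with $\psi(x')\ge\gamma$, this gives
$$2\psi(x')\ge\psi(1-x)+\gamma\ge\psi(x)/\kappa .$$

Given an instance, add $t$ to the share of the root. No load changes, and the shares now sum to $1+t$. After rescaling, Theorem 1 gives a tree routing that is optimal for $\sigma$. It is $2\kappa$-approximate for $\psi$, so $\tau(\psi)\le2\kappa$.

For the lower bound we use a ring with crossing paths, as in [3, Example 14]. Fix $x\in(0,1)$ and take the cycle $r,u,h,v$. The share of $h$ is $x$, and $u$ and $v$ each have share $(1-x)/2$. The two edges at $h$ cost 1, and the two edges at $r$ cost 0. The routing
$$P_u=r,v,h,u,\qquad P_v=r,u,h,v,\qquad P_h=r,u,h$$
costs $A:=\gamma+\psi(1-x)$.

A tree routing that omits an edge at $h$ costs $\psi(x)$. One that omits an edge at $r$ costs
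$$\psi\Big(\frac{1+x}2\Big)+\psi\Big(\frac{1-x}2\Big)\ge\frac{\psi(x)+\gamma}2+\frac{\psi(1-x)}2=\frac{\psi(x)+A}2 .$$
With $q=\psi(x)/A$, we obtain $\tau(\psi)\ge\min\{q,(q+1)/2\}$. Letting $q$ tend to $\kappa\ge1$ completes the proof. □

**Example for Section 3.3.**

**Example 11.** Fix $\kappa_0\ge1$ and let $\gamma=1/(2\kappa_0)$. For an integer $k\ge1$ and $0<\varepsilon\le1/(4k)$, let
$$\psi(x)=\min\{x/\varepsilon,\ 1,\ \gamma+4(1-x)\}.$$
We first check that $\kappa(\psi)\le\kappa_0$. If $\psi(1-x)\ge\gamma$, the ratio defining $\kappa$ is at most $1/(2\gamma)$. Otherwise $\psi(1-x)=(1-x)/\varepsilon\ge4(1-x)$, and the ratio is at most 1.

Take the cycle $r,u,h_1,\dots,h_k,v$. The two edges at $r$ cost 0, and the other $k+1$ edges cost 1. Each $h_i$ has share $\varepsilon$, and $u$ and $v$ each have share $(1-k\varepsilon)/2$.

Routing both $u$ and $v$ the long way round puts load at least $1-k\varepsilon$ on every edge of cost 1. Hence $\mathrm{OPT}\le(k+1)(\gamma+4k\varepsilon)$. In any tree routing, at least $k$ of these edges have load in $[\varepsilon,3/4]$, where $\psi=1$. Therefore
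$$\tau(\psi)\ge\frac{k}{(k+1)(\gamma+4k\varepsilon)},$$
which tends to $2\kappa_0$ as $k\to\infty$ and $k\varepsilon\to0$.
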